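# Prescribing the Range of a Maximal Monotone Operator

Claude

*Autonomous unpublished manuscript*

Jacobi is said to have advised that *"one must always invert."*

Following this advice, we construct maximal monotone operators by way of their inverses, and so prescribe their ranges. For each non-reflexive Banach space $X$, the complement of any $\sigma$-compact subset of $X^*$ is the range of a coercive, everywhere defined maximal monotone operator. If $X$ is also Asplund, every open subset of $X^*$ is the interior of the range of such an operator. Among separable spaces, no others have this property. Subgradients are far more rigid. In any Banach space, if the range of the subgradient of a closed convex function of superlinear growth contains the boundary of a bounded open set, then it contains the set.

*Keywords:* Monotone operators, range, non-reflexive space, Asplund space, type (NI), negligible sets, James' theorem

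## 1. Introduction

Throughout, $X\neq\{0\}$ is a real Banach space, viewed as a subspace of $X^{**}$. Topological terms refer to the norm unless qualified. We write $p,u,z$ for points of $X^*$, and $d_K$ for the distance to a set $K$. A monotone operator $T:X\to2^{X^*}$ is *coercive* if $\inf_{z\in T(x)}\langle x,z\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$. It is of *type (NI)* if
$$\inf_{z\in T(x),\ x\in X}\langle x-x^{**},z-p\rangle\le0\qquad\text{for all }x^{**}\in X^{**},\ p\in X^*.$$
A function $f$ is *coercive* if $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Recall that $X$ is *Asplund* exactly when every nonempty bounded subset of $X^*$ has weak-star slices of arbitrarily small diameter. For separable $X$ this means that $X^*$ is separable [16].

In reflexive space the range of a maximal monotone operator has convex interior. In every other space this fails for some coercive subgradient, by a theorem of Borwein, Fitzpatrick and Vanderwerff ([4], [3, Theorem 6.1]). In the explicit instance [3, Example 6.2] the interior is a pair of disjoint balls. It is then natural to ask the following question, which we have not seen raised.

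**Q.** Once convexity is lost, does any restriction remain? Which sets can a coercive maximal monotone operator omit, and which open sets are interiors of ranges?

Earlier work supplies particular pathologies. Acosta and Kadets [1] renorm any non-reflexive space so that the range of the duality map has empty interior. Ranges with non-convex closure appear in [7, 2], and a domain with non-convex closure appears in Boţ's version [5] of Yang's counterexample [23] to the sum conjecture. Our aim is to realize a set given in advance.

Section 2 develops the tools. Section 3 contains the central result, which deletes a prescribed union of small sets from the range. In Section 4 we deduce that in a non-reflexive Asplund space no restriction on the interior remains. We also determine which weak-star compact convex sets a coercive maximal monotone operator of type (NI) can omit. Section 5 shows that for coercive subgradients a strong restriction does survive. Limiting examples follow in Section 6.

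## 2. Monotone Maps on the Dual Space

We shall twice use *Scheffé's lemma*: if nonnegative summable families converge coordinatewise, and their sums converge to the finite sum of the limit, then they converge in $\ell_1$.

### 2.1. Averaged Slopes

Call $g:X^*\to\mathbb R$ *admissible* if it is the supremum of a family of affine functions $\ell_i=\langle x_i,\cdot\rangle-c_i$ with $x_i\in B_X$. Examples are the functions $d_K$ with $K$ nonempty, weak-star closed and convex.

Fix a well-ordering of the family. For $t<g(z)$ let $i(t,z)$ be the first index $i$ with $\ell_i(z)>t$. This index equals $i$ precisely when $\sup_{j<i}\ell_j(z)\le t<\ell_i(z)$. So $i(\cdot,z)$ is a step function with countably many values, and for $a\ge0$ we may set
$$V_g(z,a):=\int_{g(z)-a}^{g(z)}x_{i(t,z)}\,dt\in X.$$
This serves as a substitute for $a\,\partial g(z)$ which always lies in $X$.

**Lemma 2.1.** *The map $V_g$ is continuous, $\|V_g(z,a)\|\le a$, and*
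$$\langle V_g(z,a)-V_g(z',a'),z-z'\rangle\ge(a-a')\big(g(z)-g(z')\big)-\tfrac12(a-a')^2.\tag{1}$$

**Proof.** We have $V_g(z,a)=\sum_im_i(z,a)x_i$, where
$$m_i(z,a):=\Big(\ell_i(z)-\max\Big\{\sup_{j<i}\ell_j(z),\ g(z)-a\Big\}\Big)_+.$$
The $m_i$ are continuous and sum to $a$. This gives the bound and, by Scheffé's lemma, the continuity.

Let $I:=(g(z)-a,g(z))$ and $I':=(g(z')-a',g(z'))$. Put $\delta(s):=\langle x_{i(s,z)},z-z'\rangle$ and $\delta'(t):=\langle x_{i(t,z')},z-z'\rangle$, and consider
$$A:=\{(s,t)\in I\times I':t<s-\delta(s)\},\qquad A':=\{(s,t)\in I\times I':s<t+\delta'(t)\}.$$
For $i=i(s,z)$ we have $\ell_i(z')=\ell_i(z)-\delta(s)>s-\delta(s)$. Hence $s-\delta(s)<g(z')$, and $i(t,z')\le i(s,z)$ on $A$. Symmetrically $t+\delta'(t)<g(z)$, and $i(s,z)\le i(t,z')$ on $A'$.

At a common point of $A$ and $A'$ the indices would agree. Then $\delta(s)=\delta'(t)$, and the two defining inequalities would conflict. Thus $A$ and $A'$ are disjoint, and comparing areas gives
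$$\begin{aligned}aa'&\ge\int_I\big(s-\delta(s)-g(z')+a'\big)\,ds+\int_{I'}\big(t+\delta'(t)-g(z)+a\big)\,dt\\&=(a-a')\big(g(z)-g(z')\big)-\tfrac12a^2-\tfrac12a'^2+2aa'-\int_I\delta+\int_{I'}\delta'.\end{aligned}$$
This is (1). $\square$

### 2.2. Controlled Pseudometrics

We say a pseudometric $\rho$ on $X^*$ is *controlled* if there is a continuous map $S:X^*\to X$, with $\|Sz\|\le C(1+\|z\|)$ for some $C$, such that
$$\rho(z,z')^2\le\langle Sz-Sz',z-z'\rangle\qquad\text{for all }z,z'.$$
Such a $\rho$ is necessarily continuous.

**Lemma 2.2.** *Let countably many controlled pseudometrics $\rho_n$ and nonnegative admissible functions $g_n$ be given. There is a controlled pseudometric $\rho$ which dominates a positive multiple of each $\rho_n$, makes each $g_n$ Lipschitz, and satisfies*
$$\rho(z,z')\ge\big|\,\|z\|-\|z'\|\,\big|.\tag{2}$$

**Proof.** If $g\ge0$ is admissible, (1) shows that $z\mapsto2V_g(z,g(z))$ controls $|g(z)-g(z')|$. We may therefore add these pseudometrics to the list, and let $\rho_0$ be the one coming from the norm. If $S_n$ controls $\rho_n$ with constant $C_n$, take $\rho^2:=\sum c_n\rho_n^2$ and $S:=\sum c_nS_n$, where $c_0=1$, $c_n>0$ and $\sum c_nC_n<\infty$. $\square$

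The next proof uses distances to successively sliced sets, as in Lancien's renorming argument [10]. Its triangular sum is the one behind Gossez's operator [7].

**Proposition 2.3.** *If $X$ is Asplund, some controlled metric induces the norm topology of $X^*$.*

**Proof.** Fix $n$ and let $K_0:=nB_{X^*}$. While $\operatorname{diam}K_\alpha>1/n$, obtain $K_{\alpha+1}$ by removing a nonempty weak-star open slice of diameter at most $1/n$. Take intersections at limit ordinals. These sets are nonempty, weak-star compact and convex, and the process stops at some $\gamma$ with $\operatorname{diam}K_\gamma\le1/n$.

Put $g_\alpha:=d_{K_\alpha}$, $a_0:=g_0$ and $a_\alpha:=g_\alpha-\sup_{\beta<\alpha}g_\beta$. The $a_\alpha$ are continuous and nonnegative, and $\sum_{\beta\le\alpha}a_\beta=g_\alpha$ by induction. Define
$$S_nz:=8\sum_{\alpha\le\gamma}V_{g_\alpha}\big(z,a_\alpha(z)/2\big).$$
Then $\|S_nz\|\le4g_\gamma(z)\le4(\|z\|+n)$. The sum of the $a_\alpha$ outside a finite set of indices is continuous, and can be made small at any given point. So $S_n$ is continuous. With $d_\alpha:=a_\alpha(z)-a_\alpha(z')$, inequality (1) yields
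$$\langle S_nz-S_nz',z-z'\rangle\ge\sum_\alpha\Big(4d_\alpha\sum_{\beta\le\alpha}d_\beta-d_\alpha^2\Big)=2\Big(\sum_\alpha d_\alpha\Big)^2+\sum_\alpha d_\alpha^2=:\rho_n(z,z')^2.$$
Thus $\rho_n$ is a controlled pseudometric.

Suppose $\|z\|\le n$ and $\rho_n(z_j,z)\to0$. By Scheffé's lemma $g_\alpha(z_j)\to g_\alpha(z)$ for all $\alpha$. Let $\alpha$ be the last index with $z\in K_\alpha$, and choose $w_j\in K_\alpha$ with $\|w_j-z_j\|\to0$. If $\alpha=\gamma$, then $\|w_j-z\|\le1/n$. Otherwise $g_{\alpha+1}(w_j)\to g_{\alpha+1}(z)>0$, so eventually $w_j$ lies with $z$ in the slice $K_\alpha\setminus K_{\alpha+1}$. In both cases $\limsup_j\|z_j-z\|\le1/n$. Now combine the $\rho_n$ by Lemma 2.2. $\square$

## 3. Ranges in Non-reflexive Banach Space

### 3.1. Thin Sets

Call $K\subset X^*$ *thin* if there are a bounded sequence $(x_k)$ in $X$ with no weak cluster point, and numbers $\varepsilon_k\downarrow0$, such that
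$$\langle x_l-x_k,z\rangle\ge-\varepsilon_k\qquad\text{for all }l>k,\ z\in K.\tag{3}$$
A set is *locally thin* if it is covered by thin, relatively open subsets. We note three facts.

- If $X$ is non-reflexive, every compact set is thin. Indeed, Eberlein's theorem provides a bounded sequence with no weak cluster point, and by Arzelà–Ascoli a subsequence converges uniformly on the set.
- If $Y\subset X$ is a non-reflexive closed subspace, then $Y^\perp$ is thin: take the sequence in $Y$.
- A thin set has empty interior. If it contained $p+rB_{X^*}$, then $r\|x_l-x_k\|\le\varepsilon_k+\langle x_l-x_k,p\rangle$, and some subsequence would be Cauchy.

**Lemma 3.1 (James, [8]).** *A bounded sequence in $X$ with no weak cluster point has a subsequence $(x_k)$ for which there are $\theta>0$ and $u_n\in B_{X^*}$ with*
$$\langle x_k,u_n\rangle=0\quad(k<n),\qquad\langle x_k,u_n\rangle\ge\theta\quad(k\ge n).\tag{4}$$

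**Proof.** Let $e\in X^{**}$ be a weak-star cluster point, and let $0<\theta<d_X(e)$. Given $x_1,\dots,x_{n-1}$, the norm of $e$ on their annihilator exceeds $\theta$. Choose $u_n\in B_{X^*}$ in that annihilator with $\langle e,u_n\rangle>\theta$. Then choose a later term $x_n$ with $\langle x_n,u_j\rangle>\theta$ for all $j\le n$. $\square$

Say $K$ is *$\theta$-thin* if some sequence in $B_X$ satisfies (4), and satisfies (3) with $\varepsilon_k=2^{-k-2}$. By scaling and passing to subsequences, each thin set is $\theta$-thin for all small $\theta>0$.

The key step is to average over ever shorter intervals as $z$ approaches a thin set. This drives the limiting values out of $X$, while the loss of monotonicity stays quadratic.

**Proposition 3.2.** *Let $\rho$ be a controlled pseudometric satisfying (2), and let $m\in\mathbb N$. Let $F$ be the union of a family of nonempty, $\rho$-closed, $(1/m)$-thin subsets of $mB_{X^*}$ whose mutual $\rho$-distances are at least $1/m$. Then $F$ is closed and nowhere dense, and there is a continuous map $Q:X^*\setminus F\to(2m+1)B_X$ such that:*

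(a) *for some constant $C$, $\langle Qz-Qz',z-z'\rangle\ge-C\rho(z,z')^2$ for all $z,z'\notin F$;*

(b) *for each $p\in F$ there is a sequence $(h_n)$ in $2B_{X^*}$, with $0$ as a weak-star cluster point, such that $\liminf_{z\to p}\langle Qz,h_n\rangle\ge1/m$ for every $n$.*

**Proof.** Each point has a neighbourhood meeting at most one member of the family. This gives the first assertion.

Fix a member $K$, with its sequences $(x_k)$ and $(u_n)$. Let
$$\ell_k:=\langle x_k,\cdot\rangle+m+1-2^{-k},\qquad g:=\sup_k\ell_k,$$
with the natural ordering of the indices. On $K$ the $\ell_k$ increase strictly, by (3), and $g\ge1$. Write $d(z):=\rho(z,K)$, which is positive off $K$. By (2), $g\le d+2m+1$. Set
$$L:=1+3m(2m+1),\qquad a:=(g-Ld)_+,\qquad r:=\min\{d,1\}^2.$$
Then $a\le2m+1$, and $a$ vanishes where $d\ge1/(3m)$. With $\kappa_r(\lambda):=re^{-r\lambda}$, define
$$Q_K(z):=\int_0^\infty V_g\big(z,a(z)\kappa_{r(z)}(\lambda)\big)\,d\lambda\qquad(z\notin K).$$
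Since $\int_0^\infty\kappa_r=1$, we have $\|Q_K(z)\|\le a(z)$. Dominated convergence shows that $Q_K$ is continuous.

Let primes denote values at $z'$, and write $\rho=\rho(z,z')$. Integrating (1) gives
$$\langle Q_Kz-Q_Kz',z-z'\rangle\ge(a-a')(g-g')-\tfrac12\|a\kappa_r-a'\kappa_{r'}\|_2^2.$$
Since $(s_+-t_+)(s-t)\ge(s_+-t_+)^2$, the first term satisfies
$$(a-a')(g-g')\ge(a-a')^2-L|a-a'|\rho\ge\tfrac12(a-a')^2-\tfrac12L^2\rho^2.$$
Also $\|\kappa_r\|_2^2=r/2\le1/2$, and
$$\|\kappa_r-\kappa_{r'}\|_2^2=\frac{(r-r')^2}{2(r+r')}\le\big(\sqrt r-\sqrt{r'}\big)^2\le\rho^2.$$
Hence $\frac12\|a\kappa_r-a'\kappa_{r'}\|_2^2\le\frac12(a-a')^2+(2m+1)^2\rho^2$. So $Q_K$ satisfies (a) with constant $L^2/2+(2m+1)^2$.

Let $Q:=\sum_KQ_K$. The sets where the summands are nonzero have mutual $\rho$-distances at least $1/(3m)$. Thus $Q$ is continuous and bounded by $2m+1$. At most two summands contribute for any pair $z,z'$, which proves (a).

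Finally, let $p\in K$. Take a weak-star cluster point $u$ of $(u_n)$ and put $h_n:=u_n-u$. By (4), $u$ annihilates every $x_k$, so $\langle x_k,h_n\rangle\ge1/m$ for $k\ge n$. Fix $n$. Since $r(p)=0$ and each $\ell_k(p)<g(p)$, all $z$ near $p$ satisfy
$$\ell_k(z)<g(z)-(2m+1)r(z)\qquad\text{for }k<n.$$
For such $z$ only indices $k\ge n$ occur in $Q_K(z)$, and they have total weight $a(z)$. So $\langle Qz,h_n\rangle\ge a(z)/m$ near $p$. As $a(p)=g(p)\ge1$, (b) follows. $\square$

### 3.2. The Deletion Theorem

We now reach the central result.

**Theorem 3.3.** *Let $X$ be non-reflexive and let $E=\bigcup_{n\in\mathbb N}E_n\subset X^*$. Suppose that either*

(i) *each $E_n$ is compact, or is thin, weak-star closed and convex; or*

(ii) *$X$ is Asplund and each $E_n$ is closed and locally thin.*

*Then there is a coercive maximal monotone operator $T$ of type (NI), bounded on bounded sets, with*
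$$\operatorname{dom}T=X,\qquad\operatorname{range}T=X^*\setminus E.$$
*When $X$ is Asplund, $T$ may be taken to be a homeomorphism of $X$ onto $X^*\setminus E$.*

**Proof.** *Decomposition.* We first find a controlled $\rho$ satisfying (2) for which $E$ is the union of countably many uniformly $\rho$-separated families of $\rho$-closed thin sets.

In case (i), choose countably many points $p_j$ which include a dense subset of each compact $E_n$. Apply Lemma 2.2 to the functions $\|\cdot-p_j\|$ and to the distance functions of the nonempty weak-star closed convex $E_n$. The latter sets are then $\rho$-closed. If $E_n$ is compact and $\rho(z,E_n)=0$, then $\rho(z,p)=0$ for some $p\in E_n$. So $\|z-p_j\|=\|p-p_j\|$ for all $j$, and $z=p$. Hence the one-member families $\{E_n\}$ will do.

Case (ii) includes (i) when $X$ is Asplund. Here Proposition 2.3 and Lemma 2.2 let us take $\rho$ inducing the norm topology. Following A. H. Stone's familiar argument, well-order a cover $(O_i)$ of $E_n$ by thin, relatively open sets, and put
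$$K_{i,k}:=\Big\{z\in E_n\setminus\bigcup_{j<i}O_j:\ \rho(z,E_n\setminus O_i)\ge1/k\Big\}.$$
These sets are closed and thin, they cover $E_n$, and for fixed $k$ they are $1/k$-separated.

In either case, for each family and each large $m$, keep the $(1/m)$-thin members and intersect them with $mB_{X^*}$. This gives $E=\bigcup_jF_j$, where Proposition 3.2 applies to $F_j$ with data $m_j,Q_j,C_j$. By Baire's theorem $G:=X^*\setminus E$ is dense.

*The operator.* Let $S$ control $\rho$. Choose $c_j>0$ decreasing so fast that
$$\sum_jc_jC_j\le\tfrac12,\qquad\eta_j:=\frac{c_j}{m_j}-2\sum_{i>j}c_i(2m_i+1)>0.$$
Define $M:=S+\sum_jc_jQ_j$ on $G$, and let $T:=M^{-1}$. Then $M$ is continuous, $\|Mz\|\le C(1+\|z\|)$ for some $C$, and
$$\langle Mz-Mz',z-z'\rangle\ge\tfrac12\rho(z,z')^2.\tag{5}$$
So $T$ is monotone with range $G$. Fixing $z'$ and using (2), we obtain a constant $C'$ with
$$\langle Mz,z\rangle\ge\tfrac14\|z\|^2-C'.\tag{6}$$
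Together with the growth bound, this shows that $T$ is coercive and bounded on bounded sets. Also $\langle Mz-x^{**},z-p\rangle\to0$ as $z\to p$ in $G$, so $T$ is of type (NI).

*Maximality.* Let $(x,p)\in X\times X^*$ be monotonically related to the graph of $T$. Given $h\in X^*$, test against points $z_k\in G$ with $k(p-z_k)\to h$. This yields
$$\langle x,h\rangle\ge\liminf_{G\ni z\to p}\langle Mz,h\rangle.\tag{7}$$
If $p\in G$, then (7) forces $x=Mp$. Otherwise let $j$ be least with $p\in F_j$. The map $P:=S+\sum_{i<j}c_iQ_i$ is defined and continuous near $p$. Applying (7) to the sequence $(h_n)$ belonging to $Q_j$ and $p$ gives
$$\langle x-Pp,h_n\rangle\ge\eta_j>0\qquad\text{for all }n.$$
This is impossible, since $x-Pp\in X$ and $(h_n)$ clusters weak-star at $0$. Thus $T$ is maximal.

*Domain.* Fix $x\in X$. For each large $N$, the bounded Debrunner–Flor theorem [3, Theorem 2.8(a)] provides $q_N\in NB_{X^*}$ with
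$$\langle Mz-x,z-q_N\rangle\ge0\qquad\text{for all }z\in G\cap NB_{X^*}.$$
Take $z\in G$ with $\|z-q_N/2\|\le1$. Then $\langle Mz-x,z\rangle\le2\|Mz-x\|$. By (6) and the growth bound, $z$ is bounded independently of $N$, and hence so is $q_N$. If $q$ is a weak-star cluster point of $(q_N)$, then $(x,q)$ is monotonically related to the whole graph. So $q\in T(x)$.

Finally, suppose $\rho$ induces the norm topology. Then (5) and the boundedness of $T$ on bounded sets show that $T$ is single-valued and continuous. Its inverse $M$ is also continuous. $\square$

Klee [9] showed that a non-reflexive Banach space is homeomorphic to the complement of any compact subset. For Asplund spaces, Theorem 3.3 performs such a deletion by a monotone map into the dual.

## 4. Further Applications

### 4.1. The Interior of the Range

**Theorem 4.1.** *Let $X$ be a non-reflexive Asplund space. Every open set $U\subset X^*$ equals $\operatorname{int}\operatorname{range}T$ for some continuous, injective, coercive maximal monotone map $T:X\to X^*$ of type (NI).*

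**Proof.** Let $E_n$ be a maximal $1/n$-separated subset of $X^*\setminus U$. It is closed, and it is locally thin because points are thin. The union $E$ is dense in $X^*\setminus U$, so $\operatorname{int}(X^*\setminus E)=U$. Apply Theorem 3.3(ii). $\square$

### 4.2. Omitted Convex Sets

For weak-star compact convex sets, thinness is exactly the right condition. We use two known facts about a maximal monotone $T$ of type (NI).

- If $\varphi$ is continuous and convex on $X$, then $T+\partial\varphi$ is maximal monotone of type (NI), [6, 11, 22].
- If $T$ is coercive, its range is dense. This is Gossez's theorem for type (D), see [6, 15], and the two types coincide [12].

**Theorem 4.2.** *Let $X$ be any Banach space and let $K\subset X^*$ be nonempty, weak-star compact and convex. The following are equivalent.*

(a) *$K$ is thin;*

(b) *$X^*\setminus K$ is the range of a coercive maximal monotone operator of type (NI);*

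(c) *$K$ misses the range of some coercive maximal monotone operator $T$ of type (NI).*

**Proof.** Theorem 3.3 shows that (a) implies (b), and clearly (b) implies (c).

Assume (c). Put $p_0:=0$ and choose $z_0\in T(x_0)$ with $\|z_0\|\le1$. Given $x_{n-1}$ and $p_{n-1}$, let
$$\varphi_n(x):=2^{-n}\max_{w\in K}\langle x_{n-1}-x,w\rangle.$$
The range of $T+\partial\varphi_n$ comes within $4^{-n}$ of $p_{n-1}$. So there are $x_n\in X$, $z_n\in T(x_n)$ and a point $w_n\in K$ minimizing $\langle x_n-x_{n-1},\cdot\rangle$ on $K$, such that
$$\|z_n-p_n\|\le4^{-n},\qquad\text{where }p_n:=p_{n-1}+2^{-n}w_n.$$
Then $z_n\to p:=\sum_{n\ge1}2^{-n}w_n\in K$. By coercivity $N:=\sup\|x_n\|$ is finite. Monotonicity gives
$$0\le\langle x_n-x_{n-1},z_n-z_{n-1}\rangle\le2^{-n}\min_{w\in K}\langle x_n-x_{n-1},w\rangle+10N4^{-n}.$$
Multiplying by $2^n$ and summing, we obtain (3) with $\varepsilon_k=10N2^{-k}$. A weak cluster point $x$ of $(x_n)$ would satisfy $p\in T(x)$ by maximality, contrary to (c). Hence $K$ is thin. $\square$

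**Corollary 4.3.** *Let $Y$ be a closed subspace of a Banach space $X$. Then $X^*\setminus Y^\perp$ is the range of a coercive, everywhere defined maximal monotone operator if and only if $Y$ is non-reflexive. In particular, $X^*\setminus\{0\}$ is such a range if and only if $X$ is non-reflexive.*

**Proof.** Sufficiency follows from Theorem 3.3(i). Suppose $Y$ is reflexive, with injection $\iota:Y\to X$, and let $T$ be such an operator. Then $\iota^*\circ T\circ\iota$ is maximal monotone and coercive, hence surjective [3, Corollaries 5.6 and 5.8]. It takes the value $0$, so the range of $T$ meets $Y^\perp$. $\square$

## 5. Ranges of Subgradients

The variational forms of James' theorem in [14, 18, 13] assume attainment for all functionals, or for an open set of them. We show that, for coercive functions, attainment on a sphere already propagates to the ball. The proof carries a parameter through the arguments of Pryce [17] and Simons [19], so that one perturbation defeats a whole segment of functionals.

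**Theorem 5.1.** *Let $f$ be a proper, closed, convex and coercive function on any Banach space $X$, and let $p\notin\operatorname{int}\operatorname{range}\partial f$. For all $\varepsilon,L>0$ there is a line segment of length at least $L$ which misses $\operatorname{range}\partial f$ and has an endpoint within $\varepsilon$ of $p$.*

**Proof.** After moving $p$ slightly and subtracting it from $f$, we may suppose that $p=0$ and that $f$ has no minimizer. By coercivity $g:=f^*$ is finite and Lipschitz on bounded sets. A minimizing sequence $(x_k)$ for $f$ is bounded, say by $N$, and has no weak cluster point. Apply Lemma 3.1, and put
$$C_n:=\overline{\operatorname{conv}}\{u_k:k\ge n\},\qquad K:=\bigcap_n\overline{C_n}^{\,*},\qquad Z:=\overline{\operatorname{span}}\{u_n\}.$$
Each $u\in K$ annihilates every $x_k$, while $\liminf_k\langle x_k,v\rangle\ge\theta$ for $v\in C_1$. As $f(x_k)\to-g(0)$, it follows that
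$$g(t(v-u))\ge g(0)+\theta t,\qquad\|v-u\|\ge\theta/N\qquad(v\in C_1,\ u\in K,\ t\ge0).\tag{8}$$
We refine $(u_n)$ twice, keeping $Z$ fixed. Each refinement shrinks the $C_n$ and $K$, and so preserves (8).

*First refinement: $g(y-tu)$ does not depend on $u\in K$, for $y\in Z$ and $t\in\mathbb R$.* Fix $y,t$ and $\eta>0$. The function $\phi(u):=g(y-tu)$ has a weak-star continuous affine minorant $\ell$ which exceeds $\sup_K\phi-\eta$ at some point of $K$. So $\ell(u_n)>\sup_K\phi-\eta$ for infinitely many $n$. If we keep only these terms, $\phi$ oscillates by at most $\eta$ on the new $K$. Diagonalize over $\eta=1/j$ and a countable dense set of pairs $(y,t)$, and use the continuity of $g$.

*Second refinement: the oscillation of $v\mapsto g(y+sv-tu)$ on $C_n$ tends to $0$, uniformly for $(y,s,t)$ in compact subsets of $Z\times\mathbb R^2$.* Fix $(y,s,t)$. The infima $\mu_n$ of this convex function on $C_n$ increase to a finite limit $\mu$. Replace $u_n$ by a point of $\operatorname{conv}\{u_k:k\ge n\}$ where the value is at most $\mu+1/n$. On the new $C_n$ all values lie in $[\mu_n,\mu+1/n]$. Diagonalize again. The Lipschitz property of $g$ gives the uniformity.

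*The segment.* Let $\delta:=\varepsilon/2$ and $\sigma_k:=2^{-k}\delta$. We choose $v_k=u_{n_k}$ with $n_0<n_1<\cdots$, and for $u\in K$ and $0\le\tau\le LN/\theta$ we write
$$z_k(\tau):=\tau(v_0-u)+\sum_{j=1}^k\sigma_j(v_j-u),\qquad z(\tau):=\lim_kz_k(\tau).$$
By the second refinement the indices can be chosen successively so that, for all these $\tau$,

- $v\mapsto g((\tau+\delta)(v-u))$ oscillates by at most $\theta\delta/4$ on $C_{n_0}$;
- $v\mapsto g(z_{k-1}(\tau)+\sigma_{k-1}(v-u))$ oscillates by at most $2^{-k-2}\theta\sigma_{k-1}$ on $C_{n_k}$, for $k\ge1$.

By the first refinement, one choice serves for all $u\in K$. Put
$$b_k:=\sigma_k^{-1}\sum_{j>k}\sigma_jv_j\in C_{n_{k+1}},$$
and now take $u\in K$ to be a weak-star cluster point of $(b_k)$. Neither $b_k$ nor $u$ depends on $\tau$.

Fix $\tau$ and drop it from the notation. Then $z=z_k+\sigma_k(b_k-u)$. Let $D_k:=(g(z)-g(z_k))/\sigma_k$. We have $z=(\tau+\delta)(v-u)$ for some $v\in C_{n_0}$. Convexity and the choice of $n_0$ give
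$$g(z_0)\le\frac\delta{\tau+\delta}\,g(0)+\frac\tau{\tau+\delta}\,g(z)+\frac{\theta\delta}4.$$
By (8), therefore, $D_0\ge3\theta/4$.

For $k\ge1$, the point $z_k$ is the midpoint of $z_{k-1}$ and $z_{k-1}+\sigma_{k-1}(v_k-u)$. Both $v_k$ and $b_{k-1}$ lie in $C_{n_k}$, so
$$2g(z_k)\le g(z_{k-1})+g(z)+2^{-k-2}\theta\sigma_{k-1}.$$
That is, $D_k\ge D_{k-1}-2^{-k-2}\theta$. Hence $D_k\ge\theta/2$ for all $k$.

If $z\in\partial f(x)$, then $x\in\partial g(z)$, and so $\langle x,b_k-u\rangle\ge D_k\ge\theta/2$ for all $k$. This contradicts the choice of $u$. Thus no $z(\tau)$ lies in $\operatorname{range}\partial f$. Finally $\|z(0)\|\le\varepsilon$, and the segment has length at least $L$ by (8). $\square$

**Corollary 5.2.** *Let $f$ be proper, closed, convex and coercive on a Banach space $X$, and let $\Omega\subset X^*$ be bounded and open. If $\operatorname{range}\partial f$ contains the boundary of $\Omega$, then it contains $\Omega$.*

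**Proof.** A segment which starts in $\Omega$ and is longer than $\operatorname{diam}\Omega$ meets the boundary. $\square$

Thus the set omitted by a coercive subgradient is either empty, or unbounded and uncountable. By Corollary 4.3, Corollary 5.2 fails for coercive maximal monotone operators in every non-reflexive space.

## 6. Limiting Examples

For separable spaces the hypotheses of Theorem 4.1 are necessary.

**Theorem 6.1.** *For a separable Banach space $X$ the following are equivalent.*

(a) *$X$ is non-reflexive and $X^*$ is separable;*

(b) *each open subset of $X^*$ is the interior of the range of a coercive, everywhere defined maximal monotone operator;*

(c) *each open subset of $X^*$ is the interior of the range of a maximal monotone operator.*

**Proof.** Theorem 4.1 shows that (a) implies (b), and (b) implies (c). Assume (c). Since $X^*\setminus\{0\}$ is not convex, $X$ is non-reflexive [3, Theorem 5.9].

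Suppose $X^*$ is not separable. By Stegall's construction [21], $B_{X^*}$ contains a uniformly separated set $D$ of cardinality $\mathfrak c$. Let $A\subset D$. If $\operatorname{int}\operatorname{range}T=X^*\setminus A$, then $\operatorname{range}T=X^*\setminus A$, because the points of $A$ are isolated. So $A$ is determined by
$$\{(x,z):z\in T(x),\ \|z\|\le1\}.$$
By maximality this set is closed in the separable metrizable space $X\times(B_{X^*},w^*)$. That space has only $\mathfrak c$ closed subsets, whereas $D$ has $2^{\mathfrak c}$ subsets. This contradicts (c). $\square$

Despite Theorem 5.1, the interior of the range of a subgradient can be topologically complicated.

**Example 6.2.** Let $O\subset\mathbb R^n$ be open. Choose a smooth $\phi\ge0$ which is positive exactly on $O$ and whose Hessian has norm at most $1$. On the dual $\mathbb R^n\times\ell_1$ of $X=\mathbb R^n\times c_0$, put
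$$g(y,z):=|y|^2+\max\{\phi(y),\|z\|_1\}.$$
This function is convex, weak-star lower semicontinuous and bounded on bounded sets. So $g=f^*$ for a closed, convex, coercive $f$.

If $\|z\|_1\le\phi(y)$, then $\partial g(y,z)$ contains $(2y+\nabla\phi(y),0)\in X$. If $\|z\|_1>\phi(y)$, then $\partial g(y,z)$ meets $X$ exactly when $z$ has finite support. Hence
$$\operatorname{int}\operatorname{range}\partial f=\{(y,z):\|z\|_1<\phi(y)\},$$
which has $O\times\{0\}$ as a deformation retract. In particular, its components need not be convex. $\square$

## 7. Conclusion

For maximal monotone operators of type (NI), the closure of the range is convex in every Banach space [12, 20]. We have seen that in a non-reflexive Asplund space the interior of such a range can be any open set, while coercive subgradients obey a filling principle in all spaces. The following questions are left open.

1. Does the conclusion of Theorem 4.1, for possibly multivalued $T$, hold in some space which is not Asplund? By Theorem 6.1 such a space cannot be separable.
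2. Is there an intrinsic description of the open sets $\operatorname{int}\operatorname{range}\partial f$ for coercive $f$, even on $c_0$?
3. Does Theorem 5.1 remain true without coercivity?

## References

[1] M. D. Acosta, V. Kadets: A characterization of reflexive spaces, Math. Ann. 349 (2011) 577–588.

[2] H. H. Bauschke, W. M. Moursi, X. Wang: Maximally monotone operators with ranges whose closures are not convex and an answer to a recent question by Stephen Simons, arXiv:1904.13031 (2019).

[3] J. M. Borwein: Maximal monotonicity via convex analysis, J. Convex Analysis 13 (2006) 561–586.

[4] J. M. Borwein, S. Fitzpatrick, J. Vanderwerff: Examples of convex functions and classifications of normed spaces, J. Convex Analysis 1 (1994) 61–73.

[5] R. I. Boţ: Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator, arXiv:2609.13906 (2026).

[6] J.-P. Gossez: Opérateurs monotones non linéaires dans les espaces de Banach non réflexifs, J. Math. Anal. Appl. 34 (1971) 371–395.

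[7] J.-P. Gossez: On a convexity property of the range of a maximal monotone operator, Proc. Amer. Math. Soc. 55 (1976) 359–360.

[8] R. C. James: Weakly compact sets, Trans. Amer. Math. Soc. 113 (1964) 129–140.

[9] V. L. Klee: Convex bodies and periodic homeomorphisms in Hilbert space, Trans. Amer. Math. Soc. 74 (1953) 10–43.

[10] G. Lancien: Dentability indices and locally uniformly convex renormings, Rocky Mountain J. Math. 23 (1993) 635–647.

[11] M. Marques Alves, B. F. Svaiter: A new old class of maximal monotone operators, J. Convex Analysis 16 (2009) 881–890.

[12] M. Marques Alves, B. F. Svaiter: On Gossez type (D) maximal monotone operators, J. Convex Analysis 17 (2010) 1077–1088.

[13] W. B. Moors, S. J. White: A gentle introduction to James' weak compactness theorem and beyond, Methods Funct. Anal. Topology 25 (2019) 35–83.

[14] J. Orihuela, M. Ruiz Galán: A coercive James's weak compactness theorem and nonlinear variational problems, Nonlinear Anal. 75 (2012) 598–611.

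[15] R. R. Phelps: Lectures on maximal monotone operators, Extr. Math. 12 (1997) 193–230.

[16] R. R. Phelps: Convex Functions, Monotone Operators and Differentiability, 2nd ed., Lecture Notes in Mathematics 1364, Springer, Berlin (1993).

[17] J. D. Pryce: Weak compactness in locally convex spaces, Proc. Amer. Math. Soc. 17 (1966) 148–155.

[18] J. Saint Raymond: Weak compactness and variational characterization of the convexity, Mediterr. J. Math. 10 (2013) 927–940.

[19] S. Simons: A convergence theorem with boundary, Pacific J. Math. 40 (1972) 703–708.

[20] S. Simons: From Hahn–Banach to Monotonicity, 2nd ed., Lecture Notes in Mathematics 1693, Springer, New York (2008).

[21] C. Stegall: The Radon–Nikodým property in conjugate Banach spaces, Trans. Amer. Math. Soc. 206 (1975) 213–223.

[22] M. D. Voisei, C. Zălinescu: Strongly-representable monotone operators, J. Convex Analysis 16 (2009) 1011–1033.

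[23] W. Yang: Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification, arXiv:2609.10487 (2026).
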